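# Ericson Fluctuations without Chaos: General Level Sequences and Cavities with Point Antennas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The off-diagonal scattering matrix elements of a random-matrix Hamiltonian become Gaussian when the resonances overlap strongly. We prove, for time-reversal invariant systems, that this requires neither a random-matrix spectrum nor chaos. At real energies and for arbitrary bounded couplings, the finite-dimensional distributions converge to those of Ericson's Gaussian process, with the Hauser–Feshbach variance and the Weisskopf width, in two settings. The first is any level sequence whose Stieltjes transform is flat on the scale of the resonance width, with independent, identically distributed amplitudes having all moments. The second is the Helmholtz equation in a compact quotient of the Euclidean or hyperbolic plane, such as a rectangle, with randomly placed point antennas. Here first the wave number and then the dwell length tend to infinity. For two channels with uniform absorption and symmetric amplitudes, we also derive the subleading term of the normalized cross-section moments. If the level density fluctuates like white noise, the spectrum enters this term only through its compressibility.

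## I. Introduction

When the resonances of an open system overlap strongly, its cross sections fluctuate irregularly with the energy. Ericson [1] and Brink and Stephen [2] predicted that the inelastic amplitudes then form a Gaussian process. The control parameter is

$$
\Xi=\frac{\Gamma}{D}=\frac1{2\pi}\sum_{c=1}^M T_c ,\tag{1}
$$

where $D$ is the mean level spacing, $\Gamma$ the Weisskopf width and $T_c$ the transmission coefficient of channel $c$.

These fluctuations are commonly read as a signature of chaos [3]. Köhnes, Che, Dietz and Guhr [4] and Köhnes and Guhr [5,6] derived the Gaussian and a correction of order $1/\Xi$ for the three Gaussian ensembles, starting from exact distributions such as those of [7]. The limit is the same in all three classes, although their level statistics differ. This raises the question of which property of the closed system produces it.

We show that two properties of the closed Green function, smoothed over the width $\Gamma$, suffice. Its diagonal elements must be constant, and its off-diagonal elements must obey Wick's rule (Theorem 1). Level repulsion plays no part. We verify both properties in two cases:

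- general level sequences with a flat Stieltjes transform and independent amplitudes (Theorem 2);
- the wave equation in flat and hyperbolic cavities that admit the method of images, with randomly placed antennas, in an iterated semiclassical limit (Theorem 3).

For two channels with uniform absorption we then determine what the first correction detects (Theorem 4). All results concern off-diagonal elements and real amplitudes.

The closest earlier work is that of Agassi, Weidenmüller and Mantzouranis [8]. They obtained the Gaussian for Gaussian amplitudes by a formal expansion, whose leading order does not involve level correlations. Regular spectra were studied by approximations and simulations in [9,10]. Derivations at a physical level of rigor exist for chaotic dynamics [11] and for chaotic graphs [12]. The self-energy and the ladder sum below are those of multiple-scattering theory [13,14]. Related rigorous expansions occur in kinetic limits [15], and rank estimates are standard for sample covariance matrices [16]. What we add is a control of the full, non-perturbative solution down to the real axis, for strong and unequal couplings and for amplitudes that need not be independent from level to level. To our knowledge, Theorem 3 is the first proof of Ericson statistics for the Helmholtz equation in a cavity.

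Section II contains the general theorem. Sections III and IV apply it, and Sec. V treats the subleading order.

## II. Ericson limit for a general closed system

In Sec. II.A we state the hypotheses and the result. In Sec. II.B we evaluate sums over self-avoiding paths. They yield the Gaussian at complex energies in Sec. II.C. Real energies follow in Sec. II.D.

### A. Scattering matrix and hypotheses

We consider a sequence of systems with $\Xi\to\infty$ and put $n=\pi\Xi$. The closed system has deterministic levels $E_\mu=E+\Gamma x_\mu$, where $E$ is a reference energy. They couple to the channels through real matrix elements $W_{\mu c}=\sqrt{\kappa_cD}\,w_{\mu c}/\pi$, where $0<\kappa_c\le\kappa_*$ and $\kappa_*$ is fixed. Define

$$
\langle c|f|d\rangle=\frac1n\sum_\mu f(x_\mu)w_{\mu c}w_{\mu d},\qquad
g_z(x)=\frac1{x-z},\qquad R_{cd}(z)=\langle c|g_z|d\rangle .
$$

The scattering matrix of the Heidelberg approach at the energy $E+\Gamma z$ is

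$$
S(z)=2(1-i\hat R(z))^{-1}-1,\qquad \hat R=\kappa^{1/2}R\,\kappa^{1/2}.\tag{2}
$$

If there are infinitely many levels, we assume $\sum_\mu(1+x_\mu^2)^{-1}<\infty$ and take off-diagonal series in $L^2$. The series for $R_{cc}$ may need a real, $z$-independent subtraction, which we count among the data of channel $c$. In all cases

$$
\operatorname{Im}R_{cd}(z)=\operatorname{Im}z\,\langle c|\,|g_z|^2|d\rangle\tag{3}
$$

is a nonnegative matrix for $\operatorname{Im}z>0$. Hence $\|(1-i\hat R)^{-1}\|\le1$, and the meromorphic function $S$ is continuous up to the real axis.

Fix $\zeta\in\mathbb C$ with $\operatorname{Im}\zeta=1$. It will be the limit of $R_{cc}$. The optical scattering matrix and the transmission coefficients are

$$
\bar S_{cc}=\frac{1+i\kappa_c\zeta}{1-i\kappa_c\zeta},\qquad T_c=\frac{4\kappa_c}{|1-i\kappa_c\zeta|^2}.
$$

For $\zeta=i$ and $\kappa_*=1$, every $T_c\in(0,1]$ occurs.

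Let $Z_{ab}(z)$, $a<b$, be independent centered complex Gaussian processes on $\operatorname{Im}z\ge0$ with

$$
\mathbb E\,Z_{ab}(z)Z_{ab}(z')=0,\qquad
\mathbb E\,Z_{ab}(z)\overline{Z_{ab}(z')}=\frac1{1-i(z-\bar z')}.\tag{4}
$$

We say that *Ericson statistics hold* if

$$
\sqrt{\frac{\sum_cT_c}{T_aT_b}}\;S_{ab}(z)\longrightarrow Z_{ab}(z)\tag{5}
$$

jointly in distribution, for every finite set of pairs $a<b$ and of points with $\operatorname{Im}z\ge0$. The limiting cross sections $|Z_{ab}|^2$ are exponentially distributed and have a Lorentzian autocorrelation of width $\Gamma$.

Our test functions have the form

$$
f(x)=i\int_0^\infty\phi(t)e^{-ixt}\,dt .\tag{6}
$$

For example, $g_z$ corresponds to $\phi(t)=e^{izt}$. We put

$$
(f,f')=\frac1\pi\int f\bar f'\,dx=2\int\phi\,\bar\phi'\,dt,\qquad \|f\|=\max\{\sup|f|,(f,f)^{1/2}\}.
$$

This norm is submultiplicative, and $\int ff'\,dx=0$ for any two such functions.

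Fix a countable set $\mathcal F\ni0$ of functions (6) with $\phi\in C_c^\infty(0,\infty)$, closed under products, whose $\phi$ are dense in $L^1\cap L^2$. We call its elements *smooth*. The functions $g_z-f$ and $(g_z-f)f'$, with $f,f'\in\mathcal F$ and rational $z$ in the upper half-plane, are called *rough*.

The hypotheses refer to the closed system only.

**(H1)** The data of the channels, in particular the vectors $w_c=(w_{\mu c})_\mu$, are independent and identically distributed, and $\mathbb E\,w_{\mu c}w_{\nu c}=\delta_{\mu\nu}$.

**(H2)** $R_{cc}(z)\to\zeta$ in every $L^q$, $q<\infty$, for each rational $z$ with $\operatorname{Im}z>0$.

**(H3)** For $c\ne d$ put $\xi_{cd}[f]=\sqrt n\,\langle c|f|d\rangle$. Take any fixed product of such variables and their conjugates, with at most two rough factors and all others smooth. Its expectation converges to the value given by Wick's rule, where the only nonzero contraction is that of $\xi_{cd}[f]=\xi_{dc}[f]$ with $\overline{\xi_{cd}[f']}$, equal to $(f,f')$.

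Hypothesis (H3) is an energy-smoothed relative of Berry's random wave conjecture [17].

**Theorem 1.** *Let $\Xi\to\infty$ and $0<\kappa_c\le\kappa_*$, and assume (H1)–(H3). Then Ericson statistics hold. Suppose further that two reference energies satisfy the hypotheses with the same amplitudes, and that (H3) holds jointly with no contractions between them. Then the two limits are independent.*

We first note a consequence of (H2). For continuous $F=O(x^{-2})$,

$$
\langle c|F|c\rangle\to\frac1\pi\int F\,dx\ \text{ in every }L^q,\qquad
\frac1n\sum_\mu F(x_\mu)\to\frac1\pi\int F\,dx .\tag{7}
$$

Indeed, $\operatorname{Im}R_{cc}$ is the Poisson integral of $\nu=n^{-1}\sum_\mu w_{\mu c}^2\delta_{x_\mu}$. Its convergence to $1$ implies weak convergence, in probability, of $\nu/(1+x^2)$ to $dx/\pi(1+x^2)$. The bound $|\langle c|F|c\rangle|\le \mathrm{const}\cdot\operatorname{Im}R_{cc}(i)$ gives convergence in $L^q$. The second statement is the expectation of the first.

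### B. Self-avoiding paths

Let $B$ be a set of observed channels of fixed size and $C$ the set of all other channels. Put

$$
t_c=\frac{\kappa_c}{1-i\kappa_c\zeta},\qquad
\Sigma=\lim\frac1n\sum_ct_c,\qquad \Lambda=\lim\frac1n\sum_c|t_c|^2 .
$$

We have $|t_c|\le\min(1,\kappa_c)$ and $n/2\le\sum_c\kappa_c\le Kn$, with a constant $K\ge1$ that depends only on $\kappa_*$ and $\zeta$. The limits therefore exist along subsequences. This suffices, because the final result does not depend on the subsequence. From $\operatorname{Re}t_c-|t_c|^2=T_c/4$ we get

$$
\operatorname{Re}\Sigma-\Lambda=\tfrac12 .\tag{8}
$$

Define the path sums

$$
P_{ab}[f_0,\dots,f_p]=\sum_{c_1,\dots,c_p}
\langle a|f_0|c_1\rangle\,it_{c_1}\langle c_1|f_1|c_2\rangle\cdots it_{c_p}\langle c_p|f_p|b\rangle ,
$$

where the $c_j$ are distinct elements of $C\setminus\{a,b\}$. We call the brackets *edges*.

**Lemma 1.**

(a) *For smooth functions and $a<b$ in $B$, the variables $\sqrt nP_{ab}$ converge, with all joint moments, to circular Gaussian variables that are independent for different pairs. The covariance for the lists $(f_0,\dots,f_p)$ and $(f'_0,\dots,f'_{p'})$ is*

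$$
\sum_{r\ge0}\Lambda^r(i\Sigma)^{p-r}(\overline{i\Sigma})^{p'-r}\sum\ \prod_{l=0}^r(F_l,F_l').\tag{9}
$$

*The inner sum runs over all ways of cutting each list into $r+1$ nonempty consecutive groups, and $F_l,F'_l$ are the products over the groups.*

(b) *If $a\ne b$, $f_0$ is rough or smooth and the other functions are smooth, then*

$$
\limsup\|\sqrt nP_{ab}[f_0,\dots,f_p]\|_{L^2}\le(2K)^p\prod_j\|f_j\| .
$$

(c) *Let $P_{aa}$ have $p\ge1$ and functions as in (b), and let $P_{ab}$, $a\neq b$, have smooth functions. Then $P_{aa}\to0$ and $\sqrt nP_{aa}P_{ab}\to0$ in $L^2$. This remains true if the two paths must have disjoint internal vertices.*

*Statements (b) and (c) also hold uniformly for $a\in C$.*

*Proof.* Expand the expectation of a product of path sums and their conjugates. Group the terms by the partition of the internal positions into blocks with equal labels. By (H1), the expectation of the product of edges depends only on this partition. If there are $j$ blocks, the sum of the factors $t_c$ over distinct labels is $O(n^j)$. It differs from the unrestricted sum by $O(n^{j-1})$. Removing one channel from $C$ produces an error of the same order, which gives the stated uniformity.

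A label $e$ that occurs only once is integrated out by (H1):

$$
\mathbb E_{w_e}\,\langle c|f|e\rangle\langle e|f'|d\rangle=\frac1n\langle c|ff'|d\rangle .\tag{10}
$$

Together with the sum over $e$, this merges two edges and gives a factor $i\Sigma$ or its conjugate.

After all such steps, a path with $r$ remaining internal positions has $r+1$ edges. Since the path is self-avoiding, each edge has the form $n^{-1/2}\xi$. The only exception is a closed path with $r=0$. It is a loop $\langle a|f_0\cdots f_p|a\rangle$, which tends to zero in every $L^q$ by (7).

Each remaining block has at least two positions, so the sums over labels contribute at most $n^{1/2}$ per position. By (H3), every path other than a loop thus contributes at most $n^{-1/2}$. This proves (c). In a term containing loops we separate them from the other factors by the Cauchy–Schwarz inequality. This is allowed, because at most one rough edge then lies outside the loops.

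In (a) and (b) there are no loops, and only blocks of size two survive. By (H3), each unconjugated edge must be matched with a conjugated edge having the same ends. Every internal vertex is therefore visited by exactly one unconjugated and one conjugated path, and these have the same neighbors there. Following a path from vertex to vertex, we see that it coincides with one conjugated path along its whole length. A path with $r=0$ is matched with another such path.

The limit is thus a sum over pairings of whole paths, which is Wick's rule. Each shared vertex gives a factor $\Lambda$, and (9) follows. The absolute values of its terms add up to at most $(|\Sigma|+\sqrt\Lambda)^{p+p'}\prod\|f_j\|\prod\|f_j'\|$, which gives (b). ∎

### C. The Gaussian at complex energies

Let $\kappa_C$ be diagonal, with entries $\kappa_c$ on $C$ and zero elsewhere. The matrix

$$
R^C=R(1-i\kappa_CR)^{-1}=R+iR\kappa_CR^C\tag{11}
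$$

describes the system with the channels in $C$ open. Its imaginary part is nonnegative.

**Lemma 2.** *For $\operatorname{Im}z>0$ and $b\in B$ we have $R^C_{bb}(z)\to\zeta$ in probability. The functions $\sqrt{n/2}\,R^C_{ab}$, $a<b$ in $B$, converge jointly in distribution to $Z_{ab}$ on the open half-plane.*

*Proof.* **A stability estimate.** Write $\eta=\operatorname{Im}z$. By (11), the vector $y_c=R^C_{cb}$, $c\in C$, solves

$$
y_c=R_{cb}+i\sum_{d\in C}R_{cd}\kappa_dy_d .
$$

Let $\tilde y$ be a trial vector that does not depend on $w_a$. Its residual is

$$
e_c=R_{cb}+i\sum_{d\in C}R_{cd}\kappa_d\tilde y_d-\tilde y_c .
$$

With $\hat R$ restricted to $C$, the vector $u=\kappa^{1/2}(y-\tilde y)$ solves $(1-i\hat R)u=\kappa^{1/2}e$. Taking the real part of the scalar product with $u$ gives

$$
|u|^2+u^*(\operatorname{Im}\hat R)u\le\sum_c\kappa_c|e_c|^2 .\tag{12}
$$

Moreover,

$$
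R^C_{ab}=R_{ab}+i\sum_cR_{ac}\kappa_c\tilde y_c+i\sum_cR_{ac}\kappa_c^{1/2}u_c .\tag{13}
$$

For $a\ne b$ the vector $u$ is independent of $w_a$. Hence (10), (3) and (12) give

$$
n\,\mathbb E\Big|\sum_cR_{ac}\kappa_c^{1/2}u_c\Big|^2
=\frac1\eta\,\mathbb E\,u^*(\operatorname{Im}\hat R)u
\le\frac K\eta\max_c\,n\,\mathbb E|e_c|^2 .\tag{14}
$$

**Large imaginary part.** Let $z$ be rational with $\eta\ge100K^2$, so that $\|g_z\|=\eta^{-1/2}\le1/(10K)$. Choose $f\in\mathcal F$ so close to $g_z$ that $\|f\|\le1/(4K)$, and put $h=g_z-f$. Write $P^j_{cb}[f_0]$ for $P_{cb}[f_0,f,\dots,f]$ with $j$ internal vertices. We take

$$
\tilde y_c=(1+it_c\zeta)\,Q_c,\qquad Q_c=\sum_{j=0}^pP^j_{cb}[f],
$$

so that $\kappa_c\tilde y_c=t_cQ_c$.

In the sum over $d$ in the residual, we separate the term $d=c$, the paths from $d$ to $b$ that avoid $c$, and those that pass through $c$. This gives the exact identity

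$$
e_c=\sum_{j=0}^{p+1}P^j_{cb}[h]+P^{p+1}_{cb}[f]+it_c(R_{cc}-\zeta)Q_c+it_cL_c .
$$

Here $L_c$ is a finite sum of products of a closed path at $c$ and a disjoint path from $c$ to $b$.

The third term is $o(n^{-1/2})$ in $L^2$, by (H2) and the boundedness of $\sqrt nQ_c$ in $L^4$. So is the fourth, by Lemma 1(c). Lemma 1(b) then yields

$$
\limsup\max_c\|\sqrt n\,e_c\|_{L^2}\le2\|h\|+2^{-p}.\tag{15}
$$

The first two terms of (13) add up to $\sum_{j\le p+1}P^j_{ab}[g_z]$. By (14), (15) and Lemma 1(b),

$$
\limsup\Big\|\sqrt n\,R^C_{ab}-\sqrt n\sum_{j\le p+1}P^j_{ab}[f]\Big\|_{L^2}\le4\|h\|+2^{-p}.
$$

The right side can be made arbitrarily small. Hence $\sqrt nR^C_{ab}$ has a circular Gaussian limit, jointly for finitely many pairs and points.

Its covariance is the sum of (9) over $p$ and $p'$, with all functions equal to $g_z$ and $g_{z'}$, respectively. The terms are dominated by $2^{-p-p'}$. Within each group we use $\sum_{j\ge0}(i\Sigma)^jg_z^{j+1}=g_{z+i\Sigma}$. With

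$$
C_0=(g_{z+i\Sigma},g_{z'+i\Sigma})=\frac2{2\operatorname{Re}\Sigma-i(z-\bar z')}
$$

and (8), the covariance is

$$
\sum_{r\ge0}\Lambda^rC_0^{r+1}=\frac2{1-i(z-\bar z')} .\tag{16}
$$

For $a=b$, the second term of (13) is a sum of closed paths and tends to zero by Lemma 1(c). For the third term we use the Cauchy–Schwarz inequality, (12) and

$$
n\,\mathbb E|R_{bc}|^2=\eta^{-1}\,\mathbb E\operatorname{Im}R_{bb}=O(1).\tag{17}
$$

Its $L^1$ norm is asymptotically $O(\|h\|+2^{-p})$. Thus $R^C_{bb}(z)\to\zeta$.

**Analytic continuation.** Since $R^C_{bb}$ is analytic with nonnegative imaginary part, Vitali's theorem extends the last statement to the whole open half-plane.

For $a\ne b$ we use (13) and (14) with $\tilde y=0$. Together with (17), they bound $n\,\mathbb E|R^C_{ab}(z)|^2$ locally uniformly in $z$. The random analytic functions $\sqrt nR^C_{ab}$ are therefore tight. The law of any limit is determined by its values at the rational points treated above, so it is the law of $\sqrt2\,Z_{ab}$. ∎

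### D. Real energies

The estimate (14) deteriorates as $\eta\to0$. We bridge the remaining distance by first controlling an average over channels. We then transfer the result to the prescribed ones.

Opening further channels inside a block of fixed size replaces the corresponding block $X$ of $R^C$ by

$$
\Phi(X)=X(1-i\kappa X)^{-1},
$$

where $\kappa$ is diagonal with entries in $[0,\kappa_*]$. The map $\Phi$ is analytic near $\zeta\mathbb 1$, and its inverse $Y\mapsto Y(1+i\kappa Y)^{-1}$ is analytic near $\Phi(\zeta\mathbb 1)$, both uniformly in $\kappa$. Both maps preserve diagonal matrices. Each off-diagonal entry of the image is thus a linear combination of the off-diagonal entries of the argument, with Lipschitz coefficients.

Let $x$ be real, let $z\to x$ with $\operatorname{Im}z>0$, and put $z'=x+i\eta$. Write $X\approx X'$ if the diagonal entries of the two blocks differ by $o(1)$ and the off-diagonal entries by $o(n^{-1/2})$. This is meant in probability, as first $n\to\infty$ and then $\eta\to0$. If $X'$ has diagonal entries $\zeta+o(1)$ and off-diagonal entries $O(n^{-1/2})$ in the same sense, the preceding paragraph gives

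$$
X\approx X'\quad\Longleftrightarrow\quad\Phi(X)\approx\Phi(X').\tag{18}
$$

By Lemma 2, the observed block of $R^C(z')$ meets this condition, because the variance (4) stays bounded as $\eta\to0$.

**Lemma 3.** *On the block $B$ we have $R^C(z)\approx R^C(z')$.*

*Proof.* On the channels in $C$ put

$$
U=(1-i\hat R)^{-1}=1+i\kappa^{1/2}R^C\kappa^{1/2}.
$$

Let $U_0$ be the same matrix with the levels $|x_\mu-x|\le\sqrt\eta$ deleted from $R$. Both matrices are contractions. The rank of $U-U_0$ is at most the number of deleted levels, which is asymptotically $O(n\sqrt\eta)$ by (7).

For large $n$, the resolvent identity bounds the trace norm of the remaining difference:

$$
\mathbb E\|U_0(z)-U_0(z')\|_1\le\frac1n\sum_c\kappa_c\sum_{|x_\mu-x|>\sqrt\eta}\frac{4\eta}{(x_\mu-x)^2}.
$$

This too is asymptotically $O(n\sqrt\eta)$ by (7). Hence the same bound holds for $\mathbb E\|U(z)-U(z')\|_1$.

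The trace norm dominates the sum of the moduli of the diagonal entries. Since the operator norm is at most $2$, it also dominates half the squared Hilbert–Schmidt norm. With $\Delta=R^C(z)-R^C(z')$ we obtain

$$
\sum_{c\in C}\kappa_c\,\mathbb E|\Delta_{cc}|+\sum_{c\ne d\in C}\kappa_c\kappa_d\,\mathbb E|\Delta_{cd}|^2=O(n\sqrt\eta).
$$

Average over pairs with the weights $\kappa_c\kappa_d$, whose sum is of order $n^2$. It follows that there is a deterministic pair $c\ne d$ in $C$, depending on $n$ and $\eta$, with

$$
\mathbb E\big(|\Delta_{cc}|+|\Delta_{dd}|+n|\Delta_{cd}|^2\big)=O(\sqrt\eta).
$$

Thus $R^C(z)\approx R^C(z')$ on the block $\{c,d\}$.

Put $C'=C\setminus\{c,d\}$. Lemma 2 applies to $C'$, so (18) gives $R^{C'}(z)\approx R^{C'}(z')$ on $\{c,d\}$. The matrix $R^{C'}$ does not involve the couplings of the channels outside $C'$. By (H1), all its $2\times2$ blocks outside $C'$ have the same law. The relation therefore holds on the whole block $B\cup\{c,d\}$. Reopening $c$ and $d$ and using (18) again proves the claim. ∎

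*Proof of Theorem 1.* The process $Z_{ab}$ is continuous in probability up to the real axis. By Lemma 3, the conclusions of Lemma 2 extend to points $z$ that approach real values.

We now open the channels in $B$. Linearizing $\Phi$ at $\zeta\mathbb 1$ and using (2), we get for $a\ne b$

$$
S_{ab}=\frac{2i\sqrt{\kappa_a\kappa_b}}{(1-i\kappa_a\zeta)(1-i\kappa_b\zeta)}\Big(R^C_{ab}+o(n^{-1/2})\Big)
$$

in probability. The prefactor has modulus $\frac12\sqrt{T_aT_b}$, and its phase does not affect a circular Gaussian limit. Since $\sum_cT_c=2n$, this is (5).

For real $x$, choose $\operatorname{Im}z>0$ so small that the normalized difference $S_{ab}(x+i\operatorname{Im}z)-S_{ab}(x)$ tends to zero in probability. This is possible by the continuity of $S$.

With two reference energies, each path belongs to one of them, and (10) acts within a single path. Lemma 1 then pairs only paths with the same reference energy. The other steps are unchanged, so the limits are independent. ∎

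## III. General level sequences

We first take independent amplitudes, as in the statistical theory of nuclear reactions. Put

$$
m(z)=\frac1n\sum_\mu\frac1{x_\mu-z}.
$$

Infinite sums are taken as symmetric limits, and we assume that this one converges.

**Theorem 2.** *Let the $w_{\mu c}$ be independent with a fixed law of mean zero, variance one and finite moments of all orders. Let $\Xi\to\infty$ and $0<\kappa_c\le\kappa_*$. If $m(z)\to\zeta$ for every $z$ in the upper half-plane, then Ericson statistics hold. The same is true for random levels, independent of the amplitudes, if $m(z)\to\zeta$ in probability.*

*Proof.* Hypothesis (H1) is clear. The difference

$$
R_{cc}-m=\frac1n\sum_\mu g_z(x_\mu)(w_{\mu c}^2-1)
$$

is a sum of independent centered terms. By the Marcinkiewicz–Zygmund inequality, its $L^q$ norm is $O\big((\operatorname{Im}m/n)^{1/2}\big)$. This gives (H2) and hence (7).

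The variables $\xi_{cd}[f]$ are sums over $\mu$ of independent centered terms. A joint cumulant of order $q\ge2$ is therefore a constant times $n^{-q/2}\sum_\mu\prod_{j\le q}f_j(x_\mu)$, with conjugates where appropriate. By (7) it is $O(n^{1-q/2})$. For $q=2$ it vanishes for different pairs of channels, and otherwise it tends to $(f,f')$ or to $\pi^{-1}\int ff'=0$. This is (H3).

For random levels, pass to a subsequence along which $m\to\zeta$ almost surely, and condition on the levels. ∎

The theorem covers equidistant levels, Poisson levels and degenerate levels such as equidistant multiplets of fixed size. The amplitudes may be random signs, in which case the partial widths do not fluctuate at all. The parameter $\Xi$ may grow arbitrarily slowly.

## IV. Cavities with point antennas

In a cavity the amplitudes are values of eigenfunctions, and they are not independent from level to level. In Sec. IV.A we describe the model and state the result. We verify (H2) in Sec. IV.B and (H3) in Sec. IV.C.

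### A. Model and result

Let $\mathbb X$ be the Euclidean plane or the hyperbolic plane of curvature $-1$. Let $\mathcal G$ be a discrete group of isometries with compact fundamental domain $\Omega$, and let $\varepsilon:\mathcal G\to\{\pm1\}$ be a character. The Hamiltonian is $-\Delta$, shifted by $-1/4$ in the hyperbolic case, acting on functions with $\psi(\gamma r)=\varepsilon(\gamma)\psi(r)$.

This class contains rectangles and the equilateral triangle with Dirichlet or Neumann walls, and flat tori. Their classical motion is not chaotic. It also contains compact hyperbolic surfaces, whose classical motion is strongly chaotic.

Let $\psi_\mu$ be real orthonormal eigenfunctions with eigenvalues $E_\mu=s_\mu^2$. The mean spacing is $D=4\pi/|\Omega|$. We attach antennas at independent uniform points $r_c\in\Omega$ and put $w_{\mu c}=|\Omega|^{1/2}\psi_\mu(r_c)$. Then (H1) holds. In terms of the Green function $G$ of the closed cavity,

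$$
R_{cd}=4G(r_c,r_d),\qquad
R_{cc}=4\lim_{r\to r_c}\Big[G(r_c,r)+\frac1{2\pi}\log\big(\tfrac12e^{\gamma_{\rm E}}k_0\,d(r_c,r)\big)\Big],
$$

where $\gamma_{\rm E}$ is Euler's constant. With (2), this is the usual model of thin antennas [18], tuned to the working wave number $k_0$. We have $\zeta=i$.

Define the dwell length $\tau$ by

$$
\sum_cT_c=\frac{k_0|\Omega|}{\tau},\qquad\text{so that}\quad n=\frac{k_0|\Omega|}{2\tau},\quad\Gamma=\frac{2k_0}\tau .
$$

The reference energy is $E=k^2$, with $k$ in the window $I=[k_0,k_0+\sqrt{k_0}]$. Let $A(k)$ be a fixed bounded continuous function of finitely many of the normalized amplitudes in (5). Let $\bar A$ be the expectation of the same function of the $Z_{ab}$.

**Theorem 3.** *For every such cavity, and uniformly in the couplings $0<\kappa_c\le\kappa_*$ with given $\tau$,*

$$
\lim_{\tau\to\infty}\limsup_{k_0\to\infty}\ \sup_{k\in I}\big|\mathbb E A(k)-\bar A\big|=0,\tag{19}
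$$

$$
\lim_{\tau\to\infty}\limsup_{k_0\to\infty}\ \mathbb E\Big|\frac1{|I|}\int_IA(k)\,dk-\bar A\Big|^2=0 .\tag{20}
$$

The expectation is over the positions of the antennas. Equation (20) says that a single typical arrangement shows Ericson statistics when the energy is scanned.

We use two classical facts. Let $V(\ell)=\ell^2$ in the flat case and $V(\ell)=2\cosh\ell-2$ in the hyperbolic case, so that a disc of radius $\ell$ has area $\pi V(\ell)$.

The first is the method of images combined with the Selberg transform [19]. If $b$ is even, smooth and compactly supported, the operator with eigenvalues $\int b(u)e^{-is_\mu u}du$ has the kernel

$$
\sum_{\gamma\in\mathcal G}\varepsilon(\gamma)\,\mathcal K\big(d(r,\gamma r')\big),\qquad
\mathcal K(\ell)=-\frac1\pi\int_\ell^\infty\frac{b'(u)\,du}{\sqrt{V(u)-V(\ell)}} .\tag{21}
$$

For $\operatorname{Im}\omega\ge1$, the same formula with $b(u)=ie^{i\omega|u|}/2\omega$ gives the Green function at the energy $\omega^2$.

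The second is the lattice point theorem [20]. Uniformly in $r,r'\in\Omega$,

$$
\#\{\gamma:d(r,\gamma r')\le\ell\}\sim\pi V(\ell)/|\Omega|\qquad(\ell\to\infty).\tag{22}
$$

### B. Diagonal Green function

Fix $\tau$ and let $k_0\to\infty$. The energy $E+\Gamma z$ equals $\omega^2$ with $\omega=k+z/\tau+o(1)$. First let $\operatorname{Im}z\ge2\tau$.

The term $\gamma=1$ in (21) contributes $i-\frac2\pi\log(\omega/k_0)$ to $R_{cc}$ in the flat case. In the hyperbolic case it contributes $-\frac2\pi[\psi(\frac12-i\omega)-\log k_0]$, with the digamma function $\psi$. Both expressions tend to $i$.

Each other term tends to zero for almost every $r_c$, by the Riemann–Lebesgue lemma. These terms are dominated by those for $\omega=i$. The dominating series converges by (22). Its only singularities are logarithmic and lie at the fixed points of elements of $\mathcal G$, so it belongs to every $L^q(\Omega)$. Hence $R_{cc}(z)\to i$ almost everywhere and in every $L^q$.

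Vitali's theorem extends the pointwise convergence to all $\operatorname{Im}z>0$. The Schwarz–Pick bound $|R_{cc}(z)|\le\mathrm{const}\cdot|R_{cc}(2i\tau)|$ does the same for the $L^q$ convergence. Thus (H2) and (7) hold at fixed $\tau$.

The imaginary part of the free Green function is a positive definite kernel, so it is bounded by its value on the diagonal. Consequently $\operatorname{Im}R_{cc}(2i\tau)$ is bounded uniformly in $r_c$ and $k_0$. The Cauchy–Schwarz inequality then gives, for any function $F$ of the levels,

$$
|\langle c|F|d\rangle|\le C_\tau\sup_\mu\,(1+x_\mu^2)|F(x_\mu)| .\tag{23}
$$

### C. Sum over classical orbits

Let $f\in\mathcal F$ correspond to $\phi$, and put $\tau'=\tau k/k_0$, so that $x_\mu=\tau'(s_\mu^2-k^2)/2k$. We replace $f(x_\mu)$ by

$$
f\big(\tau'(s_\mu-k)\big)+f\big(\tau'(-s_\mu-k)\big).
$$

Since $f$ and $f'$ decay rapidly in horizontal strips, the difference, multiplied by $1+x_\mu^2$, is $O(1/k)$ uniformly in $\mu$. By (23), it changes $\xi_{cd}[f]$ by $O(k^{-1/2})$.

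The new function is the transform of $b(u)=(i/\tau')\phi(|u|/\tau')e^{ik|u|}$. The integral in (21) is dominated by its endpoint:

$$
\int_\ell^\infty\frac{\phi(u/\tau')e^{iku}\,du}{\sqrt{V(u)-V(\ell)}}
=\sqrt{\frac{\pi}{kV'(\ell)}}\;\phi(\ell/\tau')\,e^{ik\ell+i\pi/4}+O(1/k).
$$

This is uniform in $\ell$, because $\phi$ vanishes near zero. With $\ell_\gamma=d(r_c,\gamma r_d)$ we find

$$
\xi_{cd}[f]=e^{i\pi/4}\sum_\gamma\varepsilon(\gamma)\sqrt{\frac{2|\Omega|}{\pi\tau V'(\ell_\gamma)}}\;\phi(\ell_\gamma/\tau)\,e^{ik\ell_\gamma}+o(1),\tag{24}
$$

uniformly in the positions. The sum is finite, so $\xi_{cd}[f]$ is bounded at fixed $\tau$.

In Appendix A we show that the phases $k\ell_\gamma$, for all $\gamma$ and all pairs $c<d$, become uniformly distributed, independent of each other and independent of the positions. The same holds jointly for two wave numbers $k,k'\in I$ with $|k-k'|\to\infty$. Let $\xi^\tau_{cd}[f]$ denote the sum in (24) with such independent phases. The joint moments of smooth $\xi_{cd}[f]$ converge to those of $\xi^\tau_{cd}[f]$.

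The same series defines $\xi^\tau_{cd}[f]$ for any $\phi\in L^2$. Unfolding the sum over $\gamma$ into an integral over $\mathbb X$ gives

$$
\mathbb E|\xi^\tau_{cd}[f]|^2=2\int|\phi|^2dt=(f,f).\tag{25}
$$

By (7), the same value is the limit of $\mathbb E|\xi_{cd}[f]|^2$ when $f$ is a difference of a rough and a smooth function. We can therefore approximate rough factors by smooth ones in $L^2$. As the smooth factors are bounded, the convergence of moments extends to products with at most two rough factors.

Now let $\tau\to\infty$ and condition on the positions. For smooth $f$, the variables $\xi^\tau_{cd}[f]$ are sums of independent circular terms whose maximal size tends to zero. They are independent for different pairs. By (22) and summation by parts, their covariances satisfy

$$
\frac{2|\Omega|}{\pi\tau}\sum_\gamma\frac{(\phi\bar\phi')(\ell_\gamma/\tau)}{V'(\ell_\gamma)}\longrightarrow2\int\phi\,\bar\phi'\,dt=(f,f'),
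$$

uniformly in the positions. All cumulants of order three or more tend to zero, and Wick's rule follows for smooth functions.

To include rough functions, we use that the conditional fourth moment of $\xi^\tau_{cd}[h]$ is at most twice the square of its conditional variance. Apply Hölder's inequality conditionally, and then (25). The expectation of $|\xi^\tau[h]\,\xi^\tau[h']|$ times a fixed product of smooth factors is then at most

$$
\mathrm{const}\cdot(h,h)^{1/2}(h',h')^{1/2},
$$

uniformly for large $\tau$. Approximation by smooth functions gives (H3) in the iterated limit. For two wave numbers with $|k-k'|\to\infty$, it holds jointly with no contractions between them.

*Proof of Theorem 3.* Suppose that (19) fails. Then there are $\tau_j\to\infty$ and, for each $j$, arbitrarily large $k_0$ at which it is violated by a fixed amount. Hypotheses (H2) and (H3) consist of countably many limit relations. Choose $k_0$ so large that $n\ge j$ and the first $j$ of the quantities involved are within $1/j$ of their limits at $\tau=\tau_j$. The resulting sequence satisfies the hypotheses of Theorem 1, which is a contradiction.

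The same argument with two reference energies shows that

$$
\mathbb E\,(A(k)-\bar A)\overline{(A(k')-\bar A)}\to0
$$

in the iterated limit, uniformly for $|k-k'|\ge k_0^{1/4}$. The remaining pairs fill a vanishing fraction of $I^2$. Integration over $k$ and $k'$ gives (20). ∎

The Gaussian does not depend on scattering by the antennas. If all couplings tend to zero, then $\Lambda=0$, and only the unperturbed orbits of the cavity contribute to (16). The limit is nevertheless the same.

## V. Subleading-order corrections

We now ask what the approach to the Gaussian reveals about the spectrum. We restrict ourselves to two channels $a,b$ with fixed couplings and to uniform absorption of width $\Gamma$. Thus we evaluate (2) at $z=i/2$, and $\Xi=\Gamma/D$ is now the absorption parameter. Uniform absorption models infinitely many weak channels, the case in which the exponential channel factor of [6] is exact. We take $\zeta=i$.

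We say that random levels have *compressibility* $\chi$ if two conditions hold. First, $\sqrt n\,(m(z)-i)$ is bounded in every $L^q$, locally uniformly in $z$. Second, it converges in distribution to a centered circular Gaussian process with covariance $\chi\,(g_z,g_{z'})$. In other words, the level density fluctuates like white noise of strength $\chi$ on the scale $\Gamma$. An infinite equidistant sequence has $\chi=0$, and a Poisson process has $\chi=1$.

**Theorem 4.** *In this setting, let the levels have compressibility $\chi$. Let the amplitudes be as in Theorem 2, independent of the levels, with a symmetric law of fourth moment $\mu_4$. Then $\sigma=|S_{ab}|^2$ satisfies, for every fixed integer $p\ge1$,*

$$
\frac{\mathbb E\,\sigma^p}{p!\,(\mathbb E\,\sigma)^p}=1+\frac{p(p-1)}{2\pi\Xi}\,\alpha+o(1/\Xi),
$$

$$
\alpha=\frac{\mu_4^2-3}{2}-(\mu_4-1)(T_a+T_b)+\chi\Big[\frac12+(\bar S_{aa}+\bar S_{bb}-1)^2\Big].\tag{26}
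$$

The proof is given in Appendix B.

## VI. Comparison with the orthogonal ensemble

For Gaussian amplitudes and $\chi=0$, Eq. (26) gives $\alpha=3-2(T_a+T_b)$. The cross-section distribution of [6] yields the same value. To see this, collect its terms quadratic in the rescaled cross section and use, in the notation of that paper, $T_c=2/(g_c^++1)$ and $(g_c^-)^2+E^2/\Delta^2=(g_c^+)^2-1$.

Hence an equidistant spectrum with Gaussian amplitudes reproduces both the leading and the subleading term of the normalized moments of the orthogonal ensemble. A Poisson spectrum changes the subleading term by a strictly positive amount. At this order the moments measure the compressibility of the spectrum and the kurtosis of the amplitudes, but not level repulsion.

The restriction to uniform absorption matters. For $M$ perfectly coupled channels, the circular orthogonal ensemble has $\mathbb E\sigma=1/(M+1)$ and $\mathbb E\sigma^2=2/(M(M+3))$ [21]. This corresponds to $\alpha=-1/2$ instead of $-1$. Strongly coupled unobserved channels thus contribute at order $1/\Xi$, and neither (26) nor the formula of [6] includes this effect.

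## VII. Conclusion

We derived Ericson statistics of the off-diagonal scattering matrix elements, at real energies, from two smoothed properties of the closed system. The Hauser–Feshbach variance and the Weisskopf width both follow from the flux balance (8). The two properties hold for level sequences with a flat Stieltjes transform and independent amplitudes. In the iterated semiclassical limit, they also hold for the flat and hyperbolic cavities of Sec. IV with randomly placed antennas. Ericson fluctuations are therefore not by themselves evidence of chaos.

We have not treated elastic fluctuations, cavities of general shape, or the regime in which $\Xi$ grows much more slowly than the wave number. For inelastic elements, Theorem 1 reduces the last two problems to (H2) and (H3) for the closed cavity.

## Appendix

### A — Independence of the orbit phases

Fix finitely many antennas and finitely many distinct triples $(c,d,\gamma)$ with $c<d$. Let $\ell_1,\dots,\ell_J$ be the corresponding functions $d(r_c,\gamma r_d)$ of the positions. We claim that

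$$
\int F\,\exp\Big(i\sum_j\lambda_j\ell_j\Big)\prod_cdr_c\to0\qquad\text{as }|\lambda|\to\infty\tag{27}
$$

for every integrable $F$.

Passing to a subsequence, we may assume $\lambda/|\lambda|\to\lambda^*$. The function $\Psi=\sum_j\lambda_j^*\ell_j$ is real analytic outside the submanifolds $\{r_c=\gamma r_d\}$. These have codimension two, so their complement is connected.

Choose $j$ with $\lambda^*_j\ne0$ and a point of the $j$-th submanifold that lies on none of the others. At this point $\Psi$ is not differentiable. Hence $\Psi$ is not constant, and by analyticity its gradient is nonzero almost everywhere.

If $F$ is smooth and compactly supported in the open set where $\Psi$ is smooth with nonzero gradient, integration by parts proves (27). Such functions are dense in $L^1$, which proves the claim.

Apply (27) with $\lambda_j=p_jk+q_jk'$, where the integers $p_j,q_j$ are not all zero. Since $k\to\infty$, $k/k'\to1$ and $|k-k'|\to\infty$, we have $|\lambda|\to\infty$. Weyl's criterion gives the asymptotic uniformity and independence used in Sec. IV.C. The case of one wave number is $q_j=0$.

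### B — Proof of Theorem 4

Write $m,m'$ for the values of $m(z)$ and its derivative at $z=i/2$. We restrict to the event that $|m(z)-i|\le n^{-1/4}$ on the disc $|z-i/2|\le1/4$. Its complement has probability smaller than any power of $n$, and it is negligible because $\sigma\le1$. We condition on the levels.

Put $a_\mu=g_{i/2}(x_\mu)/n$ and

$$
X=\sum_\mu a_\mu w_{\mu a}w_{\mu b},\qquad Y_c=\sum_\mu a_\mu(w_{\mu c}^2-1),\qquad \theta_c=\frac{\kappa_c}{1-i\kappa_cm}=t_c+o(1).
$$

Inverting the $2\times2$ matrix in (2) gives

$$
\sigma=\frac{4\kappa_a\kappa_b}{|1-i\kappa_am|^2|1-i\kappa_bm|^2}\,\frac{|X|^2}{|\mathcal D|^2},\qquad
\mathcal D=(1-i\theta_aY_a)(1-i\theta_bY_b)+\theta_a\theta_bX^2 .
$$

The quantity $|\mathcal D|^{-1}$ is bounded, since $|\det(1-i\hat R)|\ge1$. Therefore

$$
|\mathcal D|^{-2p}=1-2p\sum_c\operatorname{Im}(\theta_cY_c)+2p^2\Big(\sum_c\operatorname{Im}(\theta_cY_c)\Big)^2+\operatorname{Re}q+O\big(|X|^3+|Y_a|^3+|Y_b|^3\big),\tag{28}
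$$

where $q$ is a combination of $X^2$, $Y_a^2$ and $Y_b^2$ with bounded coefficients.

Partial fractions give, uniformly on our event,

$$
v=\sum|a_\mu|^2=\frac{2\operatorname{Im}m}n,\quad
\sum a_\mu^2=\frac{m'}n,\quad
\sum|a_\mu|^2a_\mu=\frac{2i+o(1)}{n^2},\quad
\sum|a_\mu|^4=\frac{4+o(1)}{n^3}.
$$

Every joint cumulant of order $j\ge2$ of $X,Y_a,Y_b$ and their conjugates is $O(n^{1-j})$. Cumulants containing $X$ and $\bar X$ an odd number of times in total vanish by symmetry. The moment–cumulant formula yields

$$
\mathbb E|X|^{2p}=p!\,v^p\Big[1+\frac{p(p-1)}4\Big(\frac{|m'|^2}4+\frac{\mu_4^2-3}n\Big)+O(|m'|^4)+o(1/n)\Big],
$$

$$
\mathbb E|X|^{2p}Y_c=p!\,v^p\Big[\frac{ip(\mu_4-1)}n+o(1/n)\Big].
$$

In the first line, $p!\,p(p-1)/4$ counts the partitions with one block $XX\bar X\bar X$, and also those with one pair $XX$ and one pair $\bar X\bar X$. In the second line, the leading partitions have one block $Y_cX\bar X$.

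For the quadratic terms of (28), it suffices that $\sqrt n\,X$ and $\sqrt n\,Y_c$ converge, with all moments, to independent circular Gaussian variables. We have $\mathbb E(\operatorname{Im}Y_c)^2=(\mu_4-1+o(1))/n$, and the term $\operatorname{Re}q$ does not contribute. Using $4t_c(1-t_c)=T_c$, we obtain the conditional moment

$$
p!\,\Theta^p\Big[1+\frac{p(p-1)}4\Big(\frac{|m'|^2}4+\frac{\mu_4^2-3}n\Big)-\frac{p^2}{2n}(\mu_4-1)(T_a+T_b)+O(|m'|^4)+o(1/n)\Big],
$$

where

$$
\Theta=\frac{4\kappa_a\kappa_b\,v}{|1-i\kappa_am|^2|1-i\kappa_bm|^2}.
$$

It remains to average over the levels. The definition of the compressibility gives

$$
n\,\mathbb E|m'|^2\to4\chi,\qquad n\operatorname{Var}(\operatorname{Im}m)\to\chi,\qquad \mathbb E|m'|^4=O(n^{-2}).
$$

Up to a deterministic constant,

$$
\log\Theta=(1-2t_a-2t_b)\operatorname{Im}(m-i)+O(|m-i|^2).
$$

Hence

$$
\frac{\mathbb E\,\Theta^p}{(\mathbb E\,\Theta)^p}=1+\frac{p(p-1)}{2n}\,\chi\,(1-2t_a-2t_b)^2+o(1/n).
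$$

Dividing the $p$-th moment of $\sigma$ by the $p$-th power of the first replaces $p^2$ by $p(p-1)$. With $1-2t_c=\bar S_{cc}$ and $2n=2\pi\Xi$, this is (26). ∎
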